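# Efficient and asymptotically normal estimation of variance components without a leverage bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kline, Saggio and Sølvsten (2020) prove asymptotic normality of a leave-out estimator of a quadratic form in regression coefficients. Besides conditions that would be needed with known error variances, they require leverages bounded away from one, a bounded regression function, and a Lindeberg condition on the bias correction. We construct estimators whose limit theory needs neither of the last two requirements. The first is replaced by a weaker, computable condition that lets leverages approach or equal one. For designs whose leverages are either one or bounded away from one, we characterize exactly when asymptotically normal estimation of a variance component at the usual rate is possible. We also derive an efficiency bound with a sharp constant and an estimator that attains it. The leave-out estimator can miss this bound by an arbitrarily large factor under its own assumptions, and it can be non-normal when its extra Lindeberg condition fails.

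---

Regressions with many fixed effects are often summarized by a quadratic form in the coefficients, such as the variance of firm effects in a wage equation. The plug-in estimator of such a quantity is biased by a weighted sum of unknown error variances. Kline, Saggio and Sølvsten (2020, henceforth KSS) remove this bias by leaving out one observation at a time. Their central result, Theorem 2, gives asymptotic normality for forms of growing rank. Their Theorems 1 and 3 add $\chi^2$ terms when a few eigenvalues dominate. We refer throughout to the numbering of the arXiv version.

Some hypotheses of these theorems would be needed even if the error variances were known. Three others arise because the variances are estimated: leverages must be bounded away from one, the regression function must be bounded, and the bias correction must satisfy a Lindeberg condition involving the unknown coefficients. Later work has refined the standard errors (Anatolyev and Sølvsten, 2023) and allowed for clustering (Kolesár, Min, Wang and Zhang, 2026), while keeping the leave-out correction and the leverage bound.

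Our main result, Theorem 2, gives the normal and $\chi^2$ approximations with no bound on the regression function and no Lindeberg condition on the correction. The leverage bound is replaced by a weaker condition on the design. This requires a new estimator, because the leave-out estimator can be non-normal when the extra Lindeberg condition is the only hypothesis that fails. We add a convex adjustment that locates the errors receiving too much weight from the correction and reduces that weight. Theorem 3 shows that our allowance for observations with unit leverage cannot be enlarged.

We also strengthen the conclusion. Theorem 1 identifies the smallest worst-case mean squared error available to any estimator, including its leading constant, and gives weights that attain it. The limit theory covers these weights. Finally, we supply a conservative standard error of the correct order.

## 1 Estimation of Variance Components

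Let
$$y=X\beta+\varepsilon ,$$
where the non-random $n\times k$ matrix $X$ has full column rank. The errors are independent with mean zero and variances $\sigma_i^2$. The target is $\theta=\beta'A\beta$ for a known symmetric $A\ne0$. Write $\mu=X\beta$, $S_{xx}=X'X$ and
$$P=XS_{xx}^{-1}X',\qquad M=I-P,\qquad B=XS_{xx}^{-1}AS_{xx}^{-1}X',\qquad b=(B_{11},\dots,B_{nn})'.$$
Then $B=PBP$ and $\theta=\mu'B\mu$. The non-zero eigenvalues of $B$ are $\lambda_1,\lambda_2,\dots$, in decreasing order of magnitude, with orthonormal eigenvectors $w_1,w_2,\dots$. We set $\lambda_\ell=0$ beyond the rank.

We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix $C$ with its diagonal set to zero is written $C^\circ$. All objects may change with $n$ unless they are called fixed.

### 1.1 Estimators

Let $\mathcal C$ be the set of symmetric matrices $C$ with $PCP=B$. For $C\in\mathcal C$ we have $\|C\|_F\ge\|B\|_F$ and
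$$y'Cy-\theta=2\mu'C\varepsilon+\varepsilon'C^\circ\varepsilon+\sum_iC_{ii}\varepsilon_i^2. \tag{1}$$
Given a symmetric $W$ and $D=\operatorname{diag}(d)$, define
$$C(W,d)=B-\tfrac12(WDM+MDW)\in\mathcal C .$$
With $\hat\beta$ the least squares estimator,
$$y'C(W,d)y=\hat\beta'A\hat\beta-\sum_id_i(Wy)_i(My)_i .$$
The KSS estimator $\hat\theta$ takes $W=I$ and $d_i=B_{ii}/M_{ii}$. We use two other choices, both defined for every design.

***Truncated weights.*** Let $\tau_0\ge0$ be the unique solution of $\sum_i(|B_{ii}|-\tau_0M_{ii})_+=\tau_0$. Set $C_0=C(I,d_0)$, where
$$d_{0i}=\operatorname{sign}(B_{ii})\min\{|B_{ii}|/M_{ii},\ \tau_0\}$$
and the minimum is read as $\tau_0$ if $M_{ii}=0$. These weights use the same inputs as $\hat\theta$.

***Efficient weights.*** Fix $K\ge1$, which will bound the ratio of squared means to the largest admissible error variance. Let
$$\mathcal G=\{\Gamma\succeq0:\ \Gamma=P\Gamma P,\ \max_i\Gamma_{ii}\le K\},\qquad W_\Gamma=(I+M+\Gamma)^{-1},$$
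and consider the concave program
$$\rho^2=\max_{\Gamma\in\mathcal G,\ d\in\mathbb R^n}\Big\{2\|B\|_F^2+4\operatorname{tr}(B\Gamma B)+2b'd-\operatorname{tr}(MDW_\Gamma DM)-\|d\|_\infty^2\Big\}. \tag{2}$$
A maximizer $(\Gamma_*,d_*)$ exists because $\mathcal G$ is compact and the objective tends to $-\infty$ as $\|d\|\to\infty$. Set $C_*=C(W_{\Gamma_*},d_*)$ and $\tau=\|d_*\|_\infty$.

### 1.2 Relation to Existing Approaches

Taking $W=M$ and choosing $d$ to remove the bias gives corrections of the type studied by Rao (1970) and Cattaneo, Jansson and Newey (2018). The vector $W_\Gamma y$ is a ridge-type residual, intermediate between that choice and the choice of KSS. Kolesár et al. (2026, Lemma 2.1) show that these two earlier corrections have minimum norm under unbiasedness and invariance restrictions. Our comparison is with all estimators.

Balancing bias against variance by convex programming goes back at least to Donoho and Nussbaum (1990) and Donoho (1994). Juditsky and Nemirovski (2020) build quadratic estimators of quadratic forms in this way and compare their risk with numerically computed lower bounds. Program (2) belongs to this tradition. It is arranged so that its solution also yields a least favorable model.

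### 1.3 Finite Sample Properties

**Lemma 1.** *For every $X$ and $A$:*

1. $\sum_i|C_{*,ii}|=\tau$ *and* $\|C_*-B\|\le\tau$.
2. *The maximum of $2\|C_*\|_F^2+4\operatorname{tr}(C_*\Gamma C_*)$ over $\mathcal G$ is attained at $\Gamma_*$ and equals $\rho^2-\tau^2$.*
3. $2\|B\|_F^2+4\operatorname{tr}(B\Gamma_*B)+b'd_*=\rho^2$.

Fix $\kappa\ge3$. Let $\mathcal P$ contain all models with $\sigma_i^2\in[\frac12,1]$, $\mathbb E\varepsilon_i^4\le\kappa$ and $\mathbb E\mu_i^2\le K$ for every $i$. Here $\beta$ may be non-random, or random and independent of $\varepsilon$. For an estimator $T$, put $R(T)=\sup_{\mathcal P}\mathbb E(T-\theta)^2$. Define
$$\delta=\frac{\tau+2|\lambda_1|+2\max_i(B\Gamma_*B)_{ii}^{1/2}}{\rho}.$$

**Theorem 1.** *For every $X$ and $A$, $R(y'C_*y)\le(\rho+\sqrt\kappa\,\tau)^2$. For every estimator $T$ and every $h\in(0,\frac18]$,*
$$R(T)\ \ge\ \frac{\rho^2}{(1+6h)^2}\left[\frac{1+2h}{(1-h)^2}+\frac{\pi^2\delta^2}{h^2}\right]^{-1}. \tag{3}$$
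*In particular, if $\delta\to0$, then*
$$R(y'C_*y)=(1+o(1))\rho^2=(1+o(1))\inf_TR(T).$$

The number $\delta$ depends only on $(X,A,K)$. Its three terms measure the bias, the largest eigenvalue, and the influence of a single observation in the least favorable model. We always have $\delta\le2$, so (3) with $h=1/8$ also gives $R(T)\ge\rho^2/8000$ for every design.

The lower bound uses Gaussian random coefficients. We do not claim that its constant is sharp in the smaller class with non-random $\beta$.

## 2 Examples

Three settings adapted from KSS will illustrate the results.

**Example 1** (Explained variation). The uncentered numerator of the coefficient of determination is $\theta=\|\mu\|^2/n$. Here $B=P/n$.

**Example 2** (Random coefficients). Let $y_{gt}=z_t\beta_g+\varepsilon_{gt}$ for $g\le N$ and $t\le3$, where $(z_1,z_2,z_3)=(a,1,1)$ and $a\ge1$ is fixed. The target is $\theta=N^{-1}\sum_g\beta_g^2$.

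**Example 3** (Two-way fixed effects). In a first-differenced wage equation with two periods, each observation is a move between two firms, and its mean is the difference of their effects. The mobility network is connected, and $\theta$ is the employment-weighted variance of firm effects. A move has leverage one exactly when it is a bridge of the network. KSS prune the sample to eliminate such moves.

## 3 Inference on Quadratic Forms

From here on $\beta$ is non-random. Its size is unrestricted unless stated otherwise.

### 3.1 Limit Distribution

**Assumption 1.** $\max_i(\mathbb E\varepsilon_i^4+\sigma_i^{-2})=O(1)$.

**Assumption 2.** The matrix $C\in\mathcal C$ is non-random and
$$\gamma:=\frac{\|C-B\|+\sum_i|C_{ii}|}{\|C\|_F}\to0 .$$

The first assumption is Assumption 1(i) of KSS. The second involves no unknown quantities.

The coefficient on $\varepsilon$ in (1) is $2B\mu+2MC\mu$. Its second part comes from the bias correction and may be concentrated on a few observations. To handle this, let $\hat a$ minimize
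$$\Big(\|C\|_F^2+\|M(2Cy-a)\|^2\Big)^{1/2}+\gamma^{1/4}\|a\|_1 \tag{4}$$
over $a\in\mathbb R^n$, and define the adjusted estimator
$$\check\theta=y'Cy-\hat a'My .$$
The first term of (4) is strictly convex in $Ma$, so $M\hat a$ and $\check\theta$ are unique.

Problem (4) is a square-root lasso (Belloni, Chernozhukov and Wang, 2011) with one shift per observation, as in the outlier model of She and Owen (2011). It is applied to the gradient of the estimator rather than to the outcomes. Javanmard and Montanari (2014) also obtain a Lindeberg condition by limiting the largest weight. The additional difficulty here is that the weights depend on $\beta$ and must be learned from the same sample.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Put $s_0=\|C\|_F+\|B\mu\|$ and suppose that $\|B\mu\|_\infty=o(s_0)$. There is a non-random vector $g$, with $Pg=2B\mu$ and $\|g\|\le2\|C\mu\|$, such that the following statements hold for*
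$$s^2=\sum_ig_i^2\sigma_i^2+2\sum_{i\ne j}C_{ij}^2\sigma_i^2\sigma_j^2 .$$

1. *If $\lambda_1=o(s_0)$, then $(\check\theta-\theta)/s\xrightarrow{d}\mathcal N(0,1)$.*
2. *Suppose instead that $\lambda_{q+1}=o(s_0)$ and $\max_{\ell\le q}\|w_\ell\|_\infty\to0$ for a fixed $q$. With $Z_\ell=w_\ell'y$,*
$$\check\theta-\theta=\sum_{\ell\le q}\lambda_\ell(Z_\ell^2-\mathbb EZ_\ell^2)+U+o_p(s).$$
*The vector $(Z_1-\mathbb EZ_1,\dots,Z_q-\mathbb EZ_q,U/s)$ has mean zero and bounded covariance. Along any subsequence on which this covariance converges, the vector converges to the corresponding normal law.*
3. *If $C=C_*$, $\max_i\sigma_i^2\le1$ and $\max_i\mu_i^2\le K$, then $s\le\rho$.*

In the notation of KSS, $(B\mu)_i=\tilde x_i'\beta$. Their additional condition on $\check x_i'\beta$, which equals $-2(MC\mu)_i$ for their estimator, has no counterpart in Theorem 2.

### 3.2 Design Requirements

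Call a sequence of designs *separated* if, for a fixed $c<1$, every leverage $P_{ii}$ is either at most $c$ or equal to one.

**Lemma 2.**

1. *For $C=C_0$,*
$$\gamma\le2\tau_0\Big(\|B\|_F^2+\tfrac12\sum_id_{0i}^2M_{ii}\Big)^{-1/2}.$$
*In particular, Assumption 2 holds if, for every fixed $\epsilon>0$,*
$$\sum_i|B_{ii}|\,\mathbf 1\{|B_{ii}|>\epsilon M_{ii}\|B\|_F\}=o(\|B\|_F). \tag{5}$$
2. *Suppose the design is separated, $\|b\|_\infty=o(\|B\|_F)$, and*
$$\sum_{i:P_{ii}=1}|B_{ii}|=o(\|B\|_F). \tag{6}$$
*Then $\tau=o(\|B\|_F)$, and both $C_0$ and $C_*$ satisfy Assumption 2. If also $\|\mu\|_\infty=O(1)$, then $\|C_0\|_F+\|C_0\mu\|=O(\|B\|_F+\|B\mu\|)$.*

*Remark 1.* The hypotheses of each of Theorems 1–3 of KSS imply those of our Theorem 2, for both $C_0$ and $C_*$. To see this, take $q$ to be the rank, zero, or their $q$, respectively. Let $B_q=\sum_{\ell\le q}\lambda_\ell w_\ell w_\ell'$ and $\omega^2=\max_i\sum_{\ell\le q}w_{\ell i}^2$. Their conditions give $\omega\to0$ and $\lambda_{q+1}=o(\|B\|_F)$. Hence $\|b\|_\infty\le|\lambda_1|\omega^2+|\lambda_{q+1}|=o(\|B\|_F)$, and Lemma 2 applies.

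Under their Assumption 1, the leave-out estimator of $\mu'(B-B_q)\mu$ has variance $O(\|B\|_F^2+\|B\mu\|^2)$. Their Lindeberg condition therefore gives $\|(B-B_q)\mu\|_\infty=o(s_0)$. Finally, $\|B_q\mu\|_\infty\le\omega\|B\mu\|=o(s_0)$.

Condition (6) cannot be weakened by changing the estimator. Say that $T$ is *normal at the usual rate* if it has the following property. Along every sequence of models satisfying Assumption 1, $\|\mu\|_\infty=O(1)$ and $\|B\mu\|_\infty=o(\|B\|_F+\|B\mu\|)$, there are positive numbers $s_n=O(\|B\|_F+\|B\mu\|)$ with $(T-\theta)/s_n\xrightarrow{d}\mathcal N(0,1)$.

**Theorem 3.** *Let $A$ be positive semi-definite and $\lambda_1=o(\|B\|_F)$.*

1. *If some estimator is normal at the usual rate, then $\sum_{i\in S}B_{ii}=o(\|B\|_F)$ for every sequence of sets $S$ with $\sum_{i\in S}M_{ii}\to0$.*
2. *For separated designs, such an estimator exists if and only if (6) holds. In that case $\check\theta$ with $C=C_0$ is one.*

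### 3.3 Variance Estimation

Fix $c_0\in(0,1)$. Let $\tilde\varepsilon_i=(My)_i/M_{ii}$ if $M_{ii}\ge c_0$, and $\tilde\varepsilon_i=y_i$ otherwise. Define
$$\hat V=\sum_i\tilde\varepsilon_i^{\,2}\,(2Cy-M\hat a)_i^2 .$$
This is an analogue of the HC3 estimator of MacKinnon and White (1985). It is non-negative and exists for every design.

**Lemma 3.** *Suppose the conditions of Theorem 2(1) hold and $\max_{i:M_{ii}<c_0}|\mu_i|=O(1)$. Then $\hat V\ge s^2(1-o_p(1))$ and $\hat V=O_p(s^2)$. Consequently, with $z_{1-\alpha/2}$ the standard normal quantile,*
$$\liminf_{n\to\infty}\mathbb P\big(|\check\theta-\theta|\le z_{1-\alpha/2}\hat V^{1/2}\big)\ge1-\alpha .$$

The interval is generally conservative. We do not establish a consistent standard error for $\check\theta$, as KSS and Kolesár et al. (2026) do for $\hat\theta$ under stronger design restrictions.

## 4 Verifying Conditions

**Example 1** (continued).

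***Leverages tending to one.*** Suppose $k/n\ge c$ and $\min_iM_{ii}\ge c(n-k)/n$ for a fixed $c>0$. Then $\tau_0\le\max_iB_{ii}/M_{ii}\le1/(c(n-k))$ and $\sum_id_{0i}M_{ii}=k/n-\tau_0$. By Cauchy–Schwarz,
$$\sum_id_{0i}^2M_{ii}\ge\frac{(k/n-\tau_0)^2}{n-k}.$$
If $n-k\to\infty$, Lemma 2 gives $\gamma=O((n-k)^{-1/2})$ for $C_0$. Also $\lambda_1=1/n$, $B\mu=\mu/n$ and $\|B\|_F=\sqrt k/n$. Thus $\check\theta$ is asymptotically normal when $\|\mu\|_\infty=o(\sqrt n)$, however slowly $n-k$ diverges. The scale $s$ need not vanish in such extreme designs. The theorem of KSS requires $n-k$ to be proportional to $n$.

***Non-normality of the leave-out estimator.*** Take $N$ pairs of observations and one more observation, indexed by $0$, with basis vector $e_0$. Let $z_g$ and $u_g$ equal $(2,1)/\sqrt5$ and $(1,-2)/\sqrt5$ on pair $g$ and zero elsewhere. Put $\bar u=N^{-1/2}\sum_gu_g$. Use the orthonormal regressors $z_1,\dots,z_N,(e_0+\bar u)/\sqrt2$, and let $\mu=\sum_gz_g$. Let the errors be independent random signs.

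The leverages tend to $4/5$ and $1/5$ within each pair, and $P_{00}=1/2$. Every hypothesis of Theorem 2 of KSS holds apart from the one on $\check x_i'\beta$. Within each pair their weights satisfy $nd_i\to4$ and $nd_i\to1/4$. Since $Me_0=(e_0-\bar u)/2$, the coefficient on $\varepsilon_0$ in (1) is
$$-(MD\mu)_0=\tfrac12\bar u'D\mu=(\tfrac34+o(1))\sqrt N/n .$$
The variance of $\hat\theta$ is of order $1/n$, while the terms in $\varepsilon_0\varepsilon_j$ have total variance $O(n^{-2})$.

Up to $o_p(1)$, the standardized error is therefore $k_n\varepsilon_0$ plus an independent variable, with $k_n$ bounded away from zero. The characteristic function of this sum vanishes at the bounded point $\pi/(2k_n)$, so there is no normal limit. By Lemma 2 and Theorem 2, $\check\theta$ is asymptotically normal.

**Example 2** (continued). Let $K=a^4$, so that $\mathbb E\beta_g^2\le a^2$ in $\mathcal P$. Consider the unbiased estimators
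$$N^{-1}\sum_g\{p\,y_{g1}(y_{g2}+y_{g3})+p'\,y_{g2}y_{g3}\},\qquad 2ap+p'=1 .$$
The choice $p=a/(a^2+2)$ has risk at most
$$\frac1N\left\{\frac{4a^2}{a^2+2}+\frac{a^4-2a^2+4}{(a^2+2)^2}\right\}\le\frac5N .$$
Here $\|B\|_F\asymp N^{-1/2}$, while $\lambda_1$ and $\max_i(B\Gamma_*B)_{ii}^{1/2}$ are $O(1/N)$. Lemma 2 gives $\delta\to0$, so $\rho^2\le(5+o(1))/N$ by Theorem 1.

The leave-out estimator has the displayed form with $p,p'\ge0$, so $ap+p'\ge1/2$. Take $\beta_g=a$ and standard normal errors, in which case all hypotheses of Theorem 2 of KSS hold. The terms linear in $\varepsilon_{g2}$ and $\varepsilon_{g3}$ give
$$\mathbb V[\hat\theta]\ge\frac{a^2}{2N},\qquad\text{whereas}\qquad s^2\le\frac{5+o(1)}N\quad\text{for }C=C_* .$$
The ratio of asymptotic variances is at least $a^2/10$, which can be arbitrarily large.

**Example 3** (continued). Suppose every move that is not a bridge lies on a cycle of bounded length. The design is then separated (KSS, Section 7).

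Let bridge $i$ split the network into parts with employment shares $\pi_i$ and $1-\pi_i$. Shifting all firm effects in one part by one unit changes only $\mu_i$, so $B_{ii}=\pi_i(1-\pi_i)$. When $\lambda_1=o(\|B\|_F)$, Theorem 3 shows that the variance of firm effects in the unpruned sample has an estimator that is normal at the usual rate if and only if
$$\sum_{\text{bridges }i}\pi_i(1-\pi_i)=o(\|B\|_F).$$

## 5 Conclusion

Estimating the error variances need not add conditions on the unknown coefficients to the limit theory for variance components. After the adjustment in (4), it adds only a condition on the design, and this condition permits leverages near or equal to one. Choosing the correction through (2) gives an asymptotic variance no larger than the minimax risk when $\delta\to0$. Consistent standard errors for these estimators, and methods for solving (2) in very large samples, remain to be developed.

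## References

Anatolyev, S. and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236. arXiv:2003.07320.

Belloni, A., V. Chernozhukov and L. Wang (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 791–806.

Cattaneo, M., M. Jansson and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350–1361.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Donoho, D. and M. Nussbaum (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity* 6, 290–323.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.

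Juditsky, A. and A. Nemirovski (2020). Estimating linear and quadratic forms via indirect observations. *Bernoulli* 26. arXiv:1612.01508.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859–1898. arXiv:1806.01494.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

MacKinnon, J. and H. White (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. *Journal of Econometrics* 29, 305–325.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65, 161–172.

She, Y. and A. Owen (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association* 106, 626–639.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

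Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

## Appendix: Proofs

### A.1 Finite Sample Properties

In this subsection $C=C_*$, $d=d_*$ and $W=W_{\Gamma_*}$. Since $\Gamma_*M=0$,
$$WM=MW=\tfrac12M,\qquad 0\prec W\preceq I,\qquad\|\Gamma_*W\|\le1 .$$
Let $H=M\odot W$ be the entrywise product. Then $\operatorname{tr}(MDWDM)=d'Hd$, and the diagonal of $C$ is the vector $\mathsf c=b-Hd$.

**Proof of Lemma 1.** Optimality in $d$ says that $2\mathsf c$ is a subgradient of $\|d\|_\infty^2$. Therefore
$$\|\mathsf c\|_1=\tau,\qquad \mathsf c'd=\tau^2 . \tag{7}$$
Together with $\|WDM\|\le\tau$, this proves part 1. Substituting $b'd=d'Hd+\tau^2$ in (2) proves part 3 and gives
$$\rho^2-\tau^2=2\|B\|_F^2+4\operatorname{tr}(B\Gamma_*B)+d'Hd. \tag{8}$$

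For $\Gamma\in\mathcal G$, the identities $M\Gamma=MB=0$ imply
$$4\operatorname{tr}(C\Gamma C)=4\operatorname{tr}(B\Gamma B)+\operatorname{tr}(MDW\Gamma WDM).$$
The derivative of the objective in (2) at the optimum, in the direction $\Gamma-\Gamma_*$, is thus $4\operatorname{tr}(C(\Gamma-\Gamma_*)C)$. It is non-positive, so $\Gamma_*$ maximizes $\operatorname{tr}(C\Gamma C)$. Finally,
$$2\|C\|_F^2=2\|B\|_F^2+\operatorname{tr}\{MD(W^2+M/4)DM\},$$
and $W^2+M/4+W\Gamma_*W=W(I+M+\Gamma_*)W=W$. Adding the last two displays at $\Gamma=\Gamma_*$ gives the right side of (8). ∎

**Proof of Theorem 1.**

***Upper bound.*** In $\mathcal P$ we have $\Gamma=\mathbb E\mu\mu'\in\mathcal G$. The first two terms of (1) are uncorrelated, and their sum has second moment at most $4\operatorname{tr}(C\Gamma C)+2\|C\|_F^2\le\rho^2$. The last term has $L^2$ norm at most $\sqrt\kappa\,\tau$. This proves the upper bound.

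By (8), $\tau^2+2\|B\|_F^2+4\operatorname{tr}(B\Gamma_*B)\le\rho^2$. Cauchy–Schwarz then gives $\delta\le2$.

***A family of models.*** Put $t_0=h/(\delta\rho)$. For $|t|\le t_0$ define
$$J_t=I+2tB,\qquad\Psi_t=2hP+t(PDP+2B),\qquad\Sigma_t=I-tD .$$
Then $hP\preceq\Psi_t\preceq3hP$ and $(1-h)I\preceq\Sigma_t\preceq(1+h)I$. Take independent $\xi\sim\mathcal N(0,\Gamma_*)$, $\zeta\sim\mathcal N(0,\Psi_t)$ and $\varepsilon\sim\mathcal N(0,\Sigma_t)$, and set $\mu=J_t\xi+\zeta$. This vector lies in the column space of $X$, and
$$\mathbb E\mu_i^2\le(\sqrt K+h)^2+3h\le K(1+6h).$$
Since $(1-h)/(1+6h)\ge1/2$, dividing $\mu$ and $\varepsilon$ by $\sqrt{1+6h}$ gives a member of $\mathcal P$. The rescaling divides $\theta$ by $1+6h$, which accounts for the first factor in (3). We now work with the unscaled family.

The observation is $y\sim\mathcal N(0,\Omega_t)$, where $\Omega_t=J_t\Gamma_*J_t+\Psi_t+\Sigma_t$ has derivative
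$$\dot\Omega_t=2J_t\Gamma_*B+2B\Gamma_*J_t+2B+PDP-D .$$

***A representation of the score.*** Let $e=\Sigma_t^{-1}\varepsilon$ and $Y_t=2tB\Gamma_*WDM$. With $\Psi_t^+$ the pseudoinverse, define
$$S_t=e'Ce-\operatorname{tr}(C\Sigma_t^{-1})+2\xi'Ce+\zeta'\Psi_t^+Y_te .$$
We have $\mathbb E_t[S_t\mid\xi,\zeta]=0$, so $\mathbb E_tS_t=\mathbb E_t[\theta S_t]=0$.

Put $z=\Omega_t^{-1}y$. Given $y$, the conditional means of $e$, $\xi$ and $\zeta$ are $z$, $\Gamma_*J_tz$ and $\Psi_tz$, and their conditional covariances are constant. Hence $\mathbb E_t[S_t\mid y]$ equals $z'N_tz$ plus a constant, where
$$N_t=C+2J_t\Gamma_*C+Y_t=C+2J_t\Gamma_*B-\Gamma_*WDM .$$
Using $(I+\Gamma_*)W=I-M/2$ and $DM+MD-MDM=D-PDP$, we obtain $N_t+N_t'=\dot\Omega_t$. The score of $y$ is $\frac12z'\dot\Omega_tz$ plus a constant. Both variables have mean zero, so $\mathbb E_t[S_t\mid y]$ is the score.

The centered quadratic term and the two bilinear terms of $S_t$ are uncorrelated. Moreover $\|Y_t\|_F\le2h\|B\|_F$. By Lemma 1,
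$$\mathbb E_tS_t^2\le\frac{2\|C\|_F^2+4\operatorname{tr}(C\Gamma_*C)}{(1-h)^2}+\frac{\|Y_t\|_F^2}{h(1-h)}\le\frac{1+2h}{(1-h)^2}\rho^2 .$$

***Averaging over $t$.*** We finish with the van Trees argument (see Gill and Levit, 1995). By part 3 of Lemma 1, $\psi(t)=\mathbb E_t\theta$ has derivative $\rho^2+8t\operatorname{tr}(B^3\Gamma_*)$. Give $t$ the density $p(t)=t_0^{-1}\cos^2(\pi t/(2t_0))$. It is symmetric, vanishes at $\pm t_0$, and satisfies $\int(p')^2/p=\pi^2/t_0^2$.

We may assume that $T$ has finite risk and, by truncation and dominated convergence, that it is bounded. Then $m(t)=\mathbb E_tT$ has derivative $\mathbb E_t[TS_t]$. Integration by parts gives
$$\mathbb E\big[(T-\theta)(S_t+p'(t)/p(t))\big]=\int m'p+\int(m-\psi)p'=\int\psi'p=\rho^2 .$$
By Cauchy–Schwarz,
$$\mathbb E(T-\theta)^2\ge\rho^4\left[\frac{1+2h}{(1-h)^2}\rho^2+\frac{\pi^2\delta^2\rho^2}{h^2}\right]^{-1}.$$
This proves (3). For the last claim, take $h=\sqrt\delta$ and use $\tau\le\delta\rho$. ∎

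### A.2 Limit Distribution

Under Assumption 1, expansion of moments gives $\mathbb V[\varepsilon'Q\varepsilon]=O(\|Q\|_F^2)$ and $\mathbb E(v'\varepsilon)^4=O(\|v\|^4)$ for non-random $Q$ and $v$. We also use the following result.

**Central limit theorem** (KSS, Appendix C.4.1). *Let Assumption 1 hold and let $Q$ be symmetric with zero diagonal. Suppose $v'\varepsilon$ and $\varepsilon'Q\varepsilon$ each have variance one. If $\|v\|_\infty\to0$ and $\|Q\|\to0$, then $(v'\varepsilon,\varepsilon'Q\varepsilon)\xrightarrow{d}\mathcal N(0,I_2)$.*

Consequently, if $\|v\|_\infty+\|Q\|\to0$ and the variance of $v'\varepsilon+\varepsilon'Q\varepsilon$ converges, this sum converges to the corresponding centered normal law. To see this, pass to subsequences on which the variances of the two uncorrelated parts converge, and discard any part whose variance vanishes.

**Proof of Theorem 2.** We compare (4) with a non-random problem, using the primal–dual witness method of Wainwright (2009). Write
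$$F=\|C\|_F,\qquad\eta=\gamma^{1/4},\qquad v=2MC\mu,\qquad\nu=2MC\varepsilon .$$
If $\gamma=0$, then $MC=0$ and $M\hat a=0$, and (13) and (14) below hold with $g=2B\mu$. So assume $\gamma>0$.

Since $MC=M(C-B)$, we have $\|MC\|\le\eta^4F$ and $\|MC\|_F\le F$. Thus $\sum_i\mathbb E\nu_i^4=O(\eta^8F^4)$ and $\mathbb V[\|\nu\|^2]=O(\eta^8F^4)$, so
$$\|\nu\|_\infty=O_p(\eta^2F),\qquad\|\nu\|^2-\mathbb E\|\nu\|^2=O_p(\eta^4F^2). \tag{9}$$

***The non-random problem.*** Let $\bar a$ minimize
$$(F^2+\mathbb E\|\nu\|^2+\|v-Ma\|^2)^{1/2}+\eta\|a\|_1 .$$
Put
$$r=v-M\bar a,\qquad m=(F^2+\mathbb E\|\nu\|^2+\|r\|^2)^{1/2},\qquad g=2C\mu-M\bar a=2B\mu+r .$$
Comparison with $a=0$ gives $\|r\|\le\|v\|$. Since $Mr=r$, it follows that $Pg=2B\mu$ and $\|g\|\le2\|C\mu\|$. Part 3 now follows from Lemma 1 with $\Gamma=\mu\mu'$.

The first-order condition is $r/m\in\eta\,\partial\|\bar a\|_1$. Hence $\|r\|_\infty\le\eta m$, and the support of $\bar a$ lies in the non-random set
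$$S=\{i:|r_i|>\eta m/2\},\qquad|S|\le4/\eta^2 .$$
Let $\Pi$ project onto the span of the columns of $M$ indexed by $S$. Its rank is at most $4/\eta^2$, so
$$\|\Pi\varepsilon\|=O_p(\eta^{-1}),\qquad\|\Pi\nu\|=O_p(\eta^3F). \tag{10}$$

***The restricted sample problem.*** Let $\tilde a$ minimize (4) among vectors supported on $S$. Put $\tilde r=v+\nu-M\tilde a$ and $\tilde m=(F^2+\|\tilde r\|^2)^{1/2}$. Define $f,\tilde f\ge F$ by
$$f^2=F^2+\mathbb E\|\nu\|^2+\|(I-\Pi)v\|^2,\qquad\tilde f^2=F^2+\|(I-\Pi)(v+\nu)\|^2 .$$
Then
$$\tilde f^2-f^2=2v'(I-\Pi)\nu+(\|\nu\|^2-\mathbb E\|\nu\|^2)-\|\Pi\nu\|^2=O_p(\eta^4Ff).$$
Dividing by $f+\tilde f$ and using (10) shows that
$$\Delta:=\|(\tilde f-f,\ \Pi\nu)\|=O_p(\eta^3F).$$

The vectors $u=(f,\Pi r)/m$ and $\tilde u=(\tilde f,\Pi\tilde r)/\tilde m$ have unit length, and
$$\tilde m\tilde u-mu=(\tilde f-f,\ \Pi\nu)-(0,\ M(\tilde a-\bar a)). \tag{11}$$
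The two first-order conditions on $S$ and monotonicity of the subdifferential give
$$(\tilde u-u)'(0,\ M(\tilde a-\bar a))=\sum_{i\in S}(\tilde r_i/\tilde m-r_i/m)(\tilde a_i-\bar a_i)\ge0 .$$
Taking the inner product of (11) with $\tilde u-u$ therefore yields
$$\tfrac12(m+\tilde m)\|\tilde u-u\|^2\le\Delta\|\tilde u-u\| ,$$
so $\|\tilde u-u\|\le2\Delta/m$. The first coordinate gives $|\tilde fm/\tilde m-f|\le2\Delta$, and hence $|m/\tilde m-1|\le3\Delta/F=O_p(\eta^3)$. Returning to (11),
$$\|M(\tilde a-\bar a)\|\le\Delta+|\tilde m-m|+m\|\tilde u-u\|=O_p(\eta^3m). \tag{12}$$

***Removing the restriction.*** By (9) and (12),
$$\max_{i\notin S}|\tilde r_i|\le\eta m/2+O_p(\eta^2m).$$
This is below $\eta\tilde m$ with probability tending to one. On that event $\tilde a$ satisfies all first-order conditions of (4), so $M\hat a=M\tilde a$. The vector $M(\tilde a-\bar a)$ lies in the range of $\Pi$. Thus (10) and (12) give $(\hat a-\bar a)'M\varepsilon=O_p(\eta^2m)$.

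The last term of (1) is $O_p(\gamma F)$. Moreover $\|C^\circ\|_F^2\ge(1-\gamma^2)F^2$ and $\mathbb E\|\nu\|^2=O(F^2)$, so $s^2\asymp\|B\mu\|^2+m^2$. In particular $m+s_0=O(s)$, and
$$\check\theta-\theta=g'\varepsilon+\varepsilon'C^\circ\varepsilon+o_p(s), \tag{13}$$
$$\|g\|_\infty\le2\|B\mu\|_\infty+\eta m=o(s). \tag{14}$$

***Asymptotic normality.*** Take $B_q$ and $\omega$ as in Remark 1, with $q=0$ for part 1. Define
$$U=(g-2B_q\mu)'\varepsilon+\varepsilon'(C-B_q)^\circ\varepsilon .$$
The leading terms in (13) equal
$$\sum_{\ell\le q}\lambda_\ell(Z_\ell^2-\mathbb EZ_\ell^2)+U-\sum_iB_{q,ii}(\varepsilon_i^2-\sigma_i^2).$$
The last sum has variance $O(q\lambda_1^2\omega^2)=o(s^2)$. We also have $\mathbb V[U]=O(s^2)$ and
$$\|g-2B_q\mu\|_\infty=o(s),\qquad\|(C-B_q)^\circ\|\le2(|\lambda_{q+1}|+\gamma F)=o(s).$$
The central limit theorem therefore applies to every fixed linear combination of $w_1'\varepsilon,\dots,w_q'\varepsilon$ and $U/s$. This proves part 2. When $q=0$ we have $\mathbb V[U]=s^2$, which proves part 1. ∎

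### A.3 Design Requirements

**Proof of Lemma 2.**

***Truncated weights.*** We have $|C_{0,ii}|=(|B_{ii}|-\tau_0M_{ii})_+$, so $\sum_i|C_{0,ii}|=\tau_0$. Also $\|C_0-B\|\le\tau_0$ and, with $D_0=\operatorname{diag}(d_0)$,
$$\|C_0\|_F^2=\|B\|_F^2+\tfrac12\sum_id_{0i}^2M_{ii}+\tfrac12\|MD_0M\|_F^2 .$$
This gives the bound on $\gamma$. Under (5), $\sum_i(|B_{ii}|-\epsilon\|B\|_FM_{ii})_+=o(\|B\|_F)$. Thus $\tau_0\le\epsilon\|B\|_F$ eventually, for each $\epsilon>0$, which proves part 1.

The conditions of part 2 imply (5). Let the subscript $+$ denote restriction to $\{i:M_{ii}>0\}$. The other rows and columns of $M$ vanish, and $\|d_{0+}\|\le\|B\|_F/(1-c)$. The last claim of part 2 follows from
$$\|C_0-B\|_F\le\|d_{0+}\|,\qquad\|(C_0-B)\mu\|\le\|d_{0+}\|\,\|\mu\|_\infty .$$

***Efficient weights.*** Take $W$ and $H$ from Appendix A.1. For any vector $x$, let $L=\operatorname{diag}(x)$ and $E=\operatorname{diag}(x_iM_{ii})$. Cauchy–Schwarz and $(W^{-1})_{ii}\le K+2$ give
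$$\|E\|_F^2=\operatorname{tr}(MLEM)\le\|W^{1/2}LM\|_F\,\|W^{-1/2}EM\|_F\le(x'Hx)^{1/2}(K+2)^{1/2}\|E\|_F .$$
Thus $H_+\succeq h_0I$ for $h_0=(1-c)^2/(K+2)$. Cauchy–Schwarz also gives $\sum_j|H_{ij}|\le1$, so $H_+\preceq I$.

For each integer $J\ge1$,
$$H_+^{-1}=\sum_{j<J}(I-H_+)^j+(I-H_+)^JH_+^{-1},$$
and therefore
$$\|H_+^{-1}b_+\|_\infty\le2^J\|b\|_\infty+h_0^{-1}(1-h_0)^J\|B\|_F .$$
Letting first $n$ and then $J$ diverge shows that the left side is $o(\|B\|_F)$.

Now $d_{*+}=H_+^{-1}(b_+-\mathsf c_+)$, while $\mathsf c_i=B_{ii}$ if $M_{ii}=0$. By (7),
$$\tau^2=\mathsf c'd_*\le \mathsf c_+'H_+^{-1}b_++\tau\sum_{i:P_{ii}=1}|B_{ii}|\le\tau\Big(\|H_+^{-1}b_+\|_\infty+\sum_{i:P_{ii}=1}|B_{ii}|\Big).$$
Hence $\tau=o(\|B\|_F)$, and Lemma 1 gives $\gamma\le2\tau/\|B\|_F\to0$. ∎

**Proof of Theorem 3.** Suppose $T$ is normal at the usual rate and the conclusion of part 1 fails. We have $0\le B_{ii}\le\lambda_1=o(\|B\|_F)$. After passing to a subsequence and deleting elements of $S$, we may thus assume
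$$\sum_{i\in S}M_{ii}\to0,\qquad\sum_{i\in S}B_{ii}=2\Lambda,\qquad\Lambda\asymp\|B\|_F .$$
Let $\xi$ have independent random signs on $S$ and zeros elsewhere. Let $Z\sim\mathcal N(0,I)$ be independent of $\xi$. Model 0 has $\mu=0$ and $\varepsilon=\xi+Z$. For each value of $\xi$, model $\xi$ has $\mu=P\xi$ and $\varepsilon=Z$, so its target is $\theta_\xi=\xi'B\xi$.

The variable $\theta_\xi$ has mean $2\Lambda$ and variance at most $2\|B_{SS}\|_F^2\le4\lambda_1\Lambda=o(\Lambda^2)$. Also $\mathbb E\|M\xi\|^2\to0$. Hence the set
$$\mathcal X=\{\xi:\Lambda\le\theta_\xi\le3\Lambda,\ \|M\xi\|\le1\}$$
has probability tending to one. On this set, $\|\mu\|_\infty\le2$ and $\|B\mu\|^2\le\lambda_1\theta_\xi=o(\|B\|_F^2)$. The assumed normality applies along every sequence chosen from $\mathcal X$, so
$$\liminf_n\min_{\xi\in\mathcal X}\mathbb P_\xi(T\ge\Lambda)\ge1/2 .$$

The total variation distance between $\mathcal N(P\xi,I)$ and $\mathcal N(\xi,I)$ is at most $\|M\xi\|$. Averaging over $\xi$ gives $\liminf\mathbb P_0(T\ge\Lambda)\ge1/2$. In model 0, however, $\theta=0$ and $s_n=O(\Lambda)$, so $\limsup\mathbb P_0(T\ge\Lambda)<1/2$. This contradiction proves part 1.

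Necessity in part 2 follows by taking $S=\{i:P_{ii}=1\}$. Sufficiency follows from Lemma 2 and Theorem 2, since $s=O(\|C_0\|_F+\|C_0\mu\|)$. ∎

### A.4 Variance Estimation

The next bound uses the standard device of decoupling through a random subset.

**Lemma A.** *Let $z_i$ be a mean zero function of $\varepsilon_i$, and let $f_i$ be a polynomial of degree at most three in the other errors. For a universal constant $c_1$,*
$$\mathbb E\Big|\sum_iz_if_i\Big|^{4/3}\le c_1\sum_i\mathbb E|z_i|^{4/3}\,\mathbb E|f_i|^{4/3}.$$

*Proof.* Let $\mathcal I$ contain each index independently with probability $p>0$, and set
$$G(p)=p^{-1}\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}z_i\,\mathbb E[f_i\mid\varepsilon_j,\ j\notin\mathcal I].$$
Each monomial of $f_i$ involves at most three indices, none equal to $i$. Thus $G$ is a polynomial in $p$ of degree at most three, whose value at zero is $\sum_iz_if_i$. That value is a fixed linear combination of $G(\frac14),G(\frac12),G(\frac34),G(1)$.

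Given $\mathcal I$ and the errors outside it, the summands in $G(p)$ are independent and centered. For such variables $X_i$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_i|^{4/3}\le2\sum\mathbb E|X_i|^{4/3}$. This inequality and Jensen's inequality give the required bound for each of the four values of $G$. ∎

**Proof of Lemma 3.** Write $\tilde\varepsilon_i=\varepsilon_i+\chi_i$, where $\chi_i$ equals either $\sum_{j\ne i}M_{ij}\varepsilon_j/M_{ii}$ or $\mu_i$. It does not involve $\varepsilon_i$, and $\max_i\mathbb E\chi_i^4=O(1)$. Let $\tilde g=g+2C^\circ\varepsilon$. In the notation of Appendix A.2,
$$(2Cy-M\hat a-\tilde g)_i=2C_{ii}\varepsilon_i-\{M(\hat a-\bar a)\}_i .$$
We have $\mathbb E\sum_i\tilde\varepsilon_i^2C_{ii}^2\varepsilon_i^2=O(\gamma^2F^2)$. A vector $x$ in the range of $\Pi$ satisfies $x_i^2\le\Pi_{ii}\|x\|^2$, so (12) gives
$$\sum_i\tilde\varepsilon_i^2\{M(\hat a-\bar a)\}_i^2=O_p(\eta^6m^2)\sum_i\tilde\varepsilon_i^2\Pi_{ii}=O_p(\eta^4m^2).$$
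By the triangle inequality, $\hat V^{1/2}=(\sum_i\tilde\varepsilon_i^2\tilde g_i^2)^{1/2}+o_p(s)$.

Put $\ell_i=\mathbb E\tilde g_i^2$. Then $\sum_i\ell_i=O(s^2)$ and $\mathbb E\tilde g_i^4=O(\ell_i^2)$. By (14) and $\|C^\circ\|=o(s)$, we also have $\max_i\ell_i=o(s^2)$. Cauchy–Schwarz gives $\mathbb E\sum_i\tilde\varepsilon_i^2\tilde g_i^2=O(s^2)$, so $\hat V=O_p(s^2)$.

For the lower bound,
$$\sum_i\tilde\varepsilon_i^2\tilde g_i^2\ge\sum_i\sigma_i^2\tilde g_i^2+\sum_i(\varepsilon_i^2-\sigma_i^2)\tilde g_i^2+2\sum_i\varepsilon_i\chi_i\tilde g_i^2 .$$
The first sum on the right has mean $\sum_i\sigma_i^2g_i^2+4\sum_{i\ne j}C_{ij}^2\sigma_i^2\sigma_j^2\ge s^2$. Its variance is $O(\|C^\circ\|^2s^2)=o(s^4)$.

Lemma A applies to the other two sums because $\tilde g_i$ and $\chi_i$ do not involve $\varepsilon_i$. By Hölder's inequality, $\mathbb E|\tilde g_i^2|^{4/3}$ and $\mathbb E|\chi_i\tilde g_i^2|^{4/3}$ are $O(\ell_i^{4/3})$. Since
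$$\sum_i\ell_i^{4/3}\le(\max_i\ell_i)^{1/3}\sum_i\ell_i=o(s^{8/3}),$$
both sums are $o_p(s^2)$. Hence $\hat V\ge s^2(1-o_p(1))$, and the coverage statement follows from Theorem 2(1). ∎
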